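\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\def\real{\mathbb{R}}

\begin{document}

\title{Error decrease in models built from Hessian-vector products:\\
A proof by a single comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Vicente recover a Hessian, or a Newton direction, by changing a
previous estimate as little as possible subject to conditions built from
function values and Hessian-vector products. Their main theorem says that such
a recovery never increases the error when the objective function is quadratic.
The standard proof derives an orthogonality relation from first-order
optimality and then applies the Pythagorean theorem.

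We give a proof that needs neither step. If the error increased, one explicit
feasible point would be closer to the previous estimate than the minimizer is,
as one sees by expanding one square. The argument covers both recoveries and
extends to approximate minimizers. For completeness, we also prove the
accompanying error bounds for the determined case, with explicit constants.
\end{abstract}

\begin{center}
\textbf{Keywords:} Hessian-Vector Products, Quadratic Interpolation,
Least Change Updates, Hessian Recovery, Newton Direction.
\end{center}

\section{Introduction}

We are concerned with local models for the problem
\[
\min_{x\in\real^n} \; f(x),
\]
where $f$ is of class $C^2$. Values and gradients of $f$ can be evaluated, but
the Hessian is accessible only through products $\nabla^2 f(x)v$.

\subsection{Literature review}

Selecting the model nearest to a previous one among those that fit the data is
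a classical principle in quasi-Newton methods~\cite{DS}. Powell~\cite{Powell}
applied it to quadratic interpolation and showed that the Frobenius error in the
model Hessian cannot grow when $f$ is quadratic. Song and Vicente~\cite{SV}
added Hessian-vector products to the data and established this property for a
model Hessian \cite[Theorem~2.1]{SV} and for a model Newton direction
\cite[Theorem~3.1]{SV}. We call this property, in its two forms, their main
theorem.

The proof in~\cite{SV} is Powell's, and the same argument is used for a Sobolev
norm in \cite[Theorem~3.3]{XY}. In its shortest form it has three steps. One
perturbs the minimizer along a feasible line, deduces an orthogonality relation
from the vanishing of the first-order term, and converts that relation into an
inequality by the Pythagorean theorem or by Cauchy--Schwarz. One can instead
quote the nonexpansiveness of projections \cite[Proposition~4.16]{BC}, but that
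result contains the whole theorem and itself rests on the first-order
characterization of a projection \cite[Theorem~3.16]{BC}. Recent work on related
models writes the projection explicitly, by means of Lagrange multipliers
\cite[Section~3.1]{HXYZ} or a pseudoinverse \cite[Theorem~2]{Obz}.

The identity we use is also classical. It expresses the similarity of the two
triangles associated with an inversion in a sphere, and it is a form of the
symmetry lemma in \cite[Chapter~1]{ABR}. The same exchange of the lengths of two
vectors appears in a known proof of Kato's identity $\|I-\Pi\|=\|\Pi\|$ for
nontrivial oblique projections (see~\cite{Szyld,Stern}). The closest precedent
we know for our argument is due to Muga and van der Zee
\cite[Lemma~2.9 and Proposition~2.11]{MZ}. They extend Kato's identity to an
estimate for nonlinear projectors in Banach spaces and deduce from it a bound on
the norm of a best approximation.

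\subsection{The contribution of the paper}

We apply the inversion identity directly to the recovery problem. The three
steps above are then replaced by the evaluation of the objective at one feasible
point. There is no derivative or limit, no optimality condition, no
orthogonality, and no projection operator, and none of the results just cited is
invoked. Since the standard proof is already short, the saving is one of
ingredients more than of lines. The theorem and the identity are both known, and
our contribution is the direct passage from one to the other.

Song and Vicente also bound the error for a general $f$ when the data determine
the model \cite[Theorems~2.2 and~3.2, Corollary~3.1]{SV}. We include these
bounds so that all their theorems are covered. For them we follow the Taylor
argument of~\cite{SV,CSV} and only make the constants explicit.

Section~\ref{sec:H} treats the Hessian and Section~\ref{sec:d} the Newton
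direction. Section~\ref{sec:final} discusses the role of the norm. Theorems are
numbered as in the December 2019 version of~\cite{SV}. We write $\|\cdot\|$ for
the Euclidean norm and the matrix norm it induces. The Frobenius inner product
is $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and
$\|A\|_F^2=\langle A,A\rangle$.

\section{Error in the Hessian recovery}\label{sec:H}

Fix a point $x$, sample points $y^1,\ldots,y^p$, and a vector $v$, all in
$\real^n$, and put $s^\ell=y^\ell-x$. The enriched interpolating conditions on a
symmetric matrix $H$ are the linear equations
\begin{equation}\label{H-cond}
\begin{aligned}
f(x)+\nabla f(x)^\top s^\ell+\tfrac12 (s^\ell)^\top H s^\ell
 &\;=\; f(y^\ell),\quad \ell=1,\ldots,p,\\
Hv &\;=\; \nabla^2 f(x)v.
\end{aligned}
\end{equation}

\subsection{The recovery problem}

Given an earlier estimate $H^{prev}$, the new model Hessian solves
\begin{equation}\label{H-prob}
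\min_{H=H^\top}\quad \tfrac12\|H-H^{prev}\|_F^2
\quad\mbox{s.t.}\quad (\ref{H-cond}).
\end{equation}
The main theorem concerns quadratic functions,
\begin{equation}\label{quad}
f(y)\;=\;a+b^\top(y-x)+\tfrac12(y-x)^\top C(y-x),\qquad C=C^\top.
\end{equation}
For these $f(x)=a$, $\nabla f(x)=b$, and $\nabla^2f(x)=C$, so $H=C$
satisfies~(\ref{H-cond}).

\subsection{Error decrease for quadratic functions}

\begin{theorem}\label{th:H}
If $f$ is the quadratic~(\ref{quad}) and $H^*$ solves~(\ref{H-prob}), then
\[
\|H^*-C\|_F^2\;\le\;\|H^{prev}-C\|_F^2 .
\]
\end{theorem}

\begin{proof}
Write $E=H^*-C$ and $P=H^{prev}-C$. Suppose that $\|E\|_F>\|P\|_F$, and set
$t=\|P\|_F^2/\|E\|_F^2<1$. The constraints are linear and hold at $C$ and at
$C+E$, hence also at $C+tE$. Since $t^2\|E\|_F^2=t\|P\|_F^2$ and
$\|P\|_F^2=t\|E\|_F^2$,
\begin{equation}\label{key}
\|tE-P\|_F^2\;=\;t\|P\|_F^2-2t\langle E,P\rangle+t\|E\|_F^2
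\;=\;t\,\|E-P\|_F^2 .
\end{equation}
As $t<1$ and $E\ne P$, the feasible matrix $C+tE$ is strictly closer to
$H^{prev}=C+P$ than $H^*=C+E$ is, a contradiction.
\end{proof}

The choice of $t$ has a geometric meaning. The matrix $C+tE$ is the image of
$H^*$ under inversion in the sphere centered at $C$ and passing through
$H^{prev}$. Identity~(\ref{key}) shows that a point outside a sphere is farther
than its image from every point of the sphere.

\begin{remark}\label{rem:scope}
The statement in~\cite{SV} assumes that~(\ref{H-cond}) is feasible and
underdetermined. Feasibility is automatic, and the number of equations played no
role above. We used only that the norm comes from an inner product and that the
segment from $C$ to $H^*$ is feasible. The proof therefore also applies with
several Hessian-vector products, with a prescribed sparsity pattern shared by
$C$, or with the Euclidean norm of the monomial coefficients in place of
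$\|\cdot\|_F$ throughout.
\end{remark}

\begin{remark}
Powell's argument yields a Pythagorean equality along the way. It is not part of
the theorem, but it can be recovered afterwards. Let $D=H^{prev}-H^*$. Our proof
is valid with any feasible matrix in place of $C$, in particular with
$H^*-\lambda E$. Thus $\|\lambda E\|_F^2\le\|D+\lambda E\|_F^2$, that is,
$\|D\|_F^2+2\lambda\langle D,E\rangle\ge0$, for all $\lambda\in\real$. This
forces $\langle D,E\rangle=0$, whence $\|P\|_F^2=\|D\|_F^2+\|E\|_F^2$.
\end{remark}

An approximate minimizer need not satisfy any orthogonality relation, but the
comparison applies to it just as well.

\begin{corollary}\label{cor:inexact}
In the setting of Theorem~\ref{th:H}, let $H$ be feasible for~(\ref{H-prob})
with $\|H-H^{prev}\|_F\le\kappa\|H^*-H^{prev}\|_F$ for some $\kappa\ge1$. Then
\[
\|H-C\|_F\;\le\;\kappa\,\|H^{prev}-C\|_F .
\]
\end{corollary}

\begin{proof}
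Repeat the proof with $E=H-C$. If $\|E\|_F>\kappa\|P\|_F$, then $t<\kappa^{-2}$
and $E\neq P$. By~(\ref{key}),
$\|tE-P\|_F<\kappa^{-1}\|E-P\|_F\le\|H^*-H^{prev}\|_F$, which contradicts the
optimality of $H^*$.
\end{proof}

\subsection{Error bound for the determined case}

For a general $f$, let $\rho\in\real^p$ collect the Taylor remainders
\begin{equation}\label{rho}
\begin{aligned}
\rho_\ell&\;=\;f(y^\ell)-f(x)-\nabla f(x)^\top s^\ell
 -\tfrac12(s^\ell)^\top\nabla^2f(x)s^\ell\\
&\;=\;\int_0^1(1-\tau)\,(s^\ell)^\top
 \left[\nabla^2f(x+\tau s^\ell)-\nabla^2f(x)\right]s^\ell\,d\tau .
\end{aligned}
\end{equation}
Let $\Delta_y=\max_\ell\|s^\ell\|>0$, and let $\mathcal{B}$ be the closed ball
of center $x$ and radius $\Delta_y$. If $\nabla^2f$ is $L$-Lipschitz on
$\mathcal{B}$, then $\int_0^1\tau(1-\tau)\,d\tau=1/6$ gives
\begin{equation}\label{taylor}
\|\rho\|\;\le\;\frac{\sqrt p\,L}{6}\,\Delta_y^3 .
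\end{equation}

For a symmetric $H$, let $\alpha(H)$ be the vector of entries $H_{ij}$,
$i\le j$, so that $\|H\|\le\|H\|_F\le\sqrt2\,\|\alpha(H)\|$. Define matrices
$M^1$ and $M^2$ by $(M^1\alpha(H))_\ell=\frac12(s^\ell)^\top Hs^\ell$ and
$M^2\alpha(H)=Hv$. The matrix of the system~(\ref{H-cond}) and its scaled
version are
\[
M=\begin{bmatrix}M^1\\ M^2\end{bmatrix},\qquad
\widehat M=\begin{bmatrix}M^1/\Delta_y^2\\ M^2\end{bmatrix}.
\]

\begin{theorem}\label{th:H-det}
Let $\nabla^2f$ be $L$-Lipschitz on $\mathcal{B}$, let $p+n=n(n+1)/2$, and let
$M$ be nonsingular. The solution $H$ of~(\ref{H-cond}) satisfies
\[
\|H-\nabla^2f(x)\|\;\le\;c\,\Delta_y,\qquad
c=\frac{\sqrt{2p}\,L}{6}\,\|\widehat M^{-1}\| .
\]
\end{theorem}

\begin{proof}
By~(\ref{rho}), conditions~(\ref{H-cond}) read
\[
\widehat M\,\alpha\big(H-\nabla^2f(x)\big)
\;=\;\begin{bmatrix}\rho/\Delta_y^2\\ 0\end{bmatrix}.
\]
Hence $\|H-\nabla^2f(x)\|\le\sqrt2\,\|\widehat M^{-1}\|\,\|\rho\|/\Delta_y^2$,
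and~(\ref{taylor}) applies.
\end{proof}

The resulting model is fully quadratic on $\mathcal{B}$. Indeed, comparing it
with the second-order Taylor polynomial of $f$ at $x$ bounds its errors in
Hessian, gradient, and value by $(c+L)\Delta_y$, $(c+L/2)\Delta_y^2$, and
$(c/2+L/6)\Delta_y^3$, respectively.

\section{Error in the Newton direction recovery}\label{sec:d}

Throughout this section $\nabla^2f(x)$ is nonsingular, and the object to be
recovered is the Newton direction $d^x=-\nabla^2f(x)^{-1}\nabla f(x)$.

\subsection{The recovery problem}

The data now include the products $z^\ell=\nabla^2f(x)s^\ell$. The conditions
imposed in~\cite{SV} on a model direction $d$ are
\begin{equation}\label{d-cond}
(z^\ell)^\top d\;=\;f(x)-f(y^\ell)+\tfrac12(s^\ell)^\top z^\ell,
\quad \ell=1,\ldots,p,
\end{equation}
and an earlier estimate $d^{prev}$ is updated by solving
\begin{equation}\label{d-prob}
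\min_d\quad\tfrac12\|d-d^{prev}\|^2\quad\mbox{s.t.}\quad(\ref{d-cond}).
\end{equation}
By~(\ref{rho}) and the symmetry of the Hessian, the right-hand side
of~(\ref{d-cond}) equals
$-\nabla f(x)^\top s^\ell-\rho_\ell=(z^\ell)^\top d^x-\rho_\ell$. If $Z$ is the
matrix with rows $(z^\ell)^\top$, then~(\ref{d-cond}) is the system
\begin{equation}\label{d-err}
Z(d-d^x)\;=\;-\rho .
\end{equation}

\subsection{Error decrease for quadratic functions}

The comparison used for Theorem~\ref{th:H} carries over with vectors in place of
matrices.

\begin{theorem}\label{th:d}
If $f$ is the quadratic~(\ref{quad}), $C$ is nonsingular, and $d^*$
solves~(\ref{d-prob}), then
\[
\|d^*+C^{-1}b\|^2\;\le\;\|d^{prev}+C^{-1}b\|^2 .
\]
\end{theorem}

\begin{proof}
Here $\rho=0$, so $d^x=-C^{-1}b$ is feasible by~(\ref{d-err}). Write
$e=d^*-d^x$ and $u=d^{prev}-d^x$. If $\|e\|>\|u\|$, set $t=\|u\|^2/\|e\|^2<1$.
As in~(\ref{key}), $\|te-u\|^2=t\|e-u\|^2<\|e-u\|^2$. The feasible vector
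$d^x+te$ is then strictly closer to $d^{prev}$ than $d^*$ is, a contradiction.
\end{proof}

\subsection{Error bounds for the determined and overdetermined cases}

Let $\Delta_z=\max_\ell\|z^\ell\|>0$ and $M_L^z=Z/\Delta_z$. For a matrix $A$ of
full column rank, $A^\dagger=(A^\top A)^{-1}A^\top$ denotes its left inverse.

\begin{theorem}\label{th:d-det}
Let $\nabla^2f$ be $L$-Lipschitz on $\mathcal{B}$, let $p\ge n$, and let $M_L^z$
have full column rank, with $\|(M_L^z)^\dagger\|\le\Lambda_z$. The least squares
solution $d^N$ of~(\ref{d-cond}) satisfies
\[
\|d^N-d^x\|\;\le\;\frac{\sqrt p\,L}{6}\,\Lambda_z\,
\frac{\Delta_y^3}{\Delta_z}.
\]
\end{theorem}

\begin{proof}
The normal equations of~(\ref{d-err}) give
$d^N-d^x=-Z^\dagger\rho=-(M_L^z)^\dagger\rho/\Delta_z$. Take norms and
use~(\ref{taylor}).
\end{proof}

To eliminate $\Delta_z$, let $M_L^y$ have rows $(s^\ell)^\top/\Delta_y$ and put
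\[
R_y\;=\;\big(M_L^y\,\nabla^2f(x)\big)^\dagger
\;=\;\nabla^2f(x)^{-1}(M_L^y)^\dagger .
\]
This is the matrix denoted by $R_y$ in~\cite{SV}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:d-det},
\[
\|d^N-d^x\|\;\le\;\frac{\sqrt p\,L}{6}\,\|R_y\|\,\Delta_y^2 .
\]
\end{corollary}

\begin{proof}
Since $Z=\Delta_yM_L^y\nabla^2f(x)$, the matrix $R_y$ is well defined and
$d^N-d^x=-Z^\dagger\rho=-R_y\rho/\Delta_y$. Use~(\ref{taylor}) again.
\end{proof}

\section{Final remarks}\label{sec:final}

Our proof of the main theorem uses minimality once, at a single point, and the
inner product once, in~(\ref{key}). The second ingredient cannot be replaced by
general properties of norms, because the theorem fails for the entrywise
$\ell_1$ norm $\|H\|_1=\sum_{i,j}|H_{ij}|$.

To see this, take $n=3$, $f=0$, $v=(0,0,1)^\top$, $p=1$, $s^1=(2,1,0)^\top$, and
$H^{prev}=\operatorname{diag}(0,4,0)$. A symmetric correction $D=H-H^{prev}$ is
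feasible exactly when its last row and column vanish and
$4D_{11}+4D_{12}+D_{22}=-4$. It then satisfies
$\|D\|_1=|D_{11}|+2|D_{12}|+|D_{22}|\ge1$, with equality only for
$D=\operatorname{diag}(-1,0,0)$. The $\ell_1$ recovery thus returns
$\operatorname{diag}(-1,4,0)$, and the $\ell_1$ distance to $C=0$ grows from $4$
to $5$.

\end{document}
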